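# Fairness at Low Temperature: The Oracle Complexity of Attribute Neighbourhood Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Adversarial Attribute Neighbourhood (RAAN) loss of Qi et al. (2022) reweights $n$ training examples by a softmax, at temperature $\tau$, of their similarity to other protected groups. Their algorithm reaches an $\epsilon$-stationary point in $O(n\epsilon^{-5})$ iterations, with a constant exponential in $1/\tau$. We give an algorithm, with SGD-style and Adam-style updates, that needs
$$O\left(\frac{\sqrt n}{\tau\epsilon^{2}}+\frac{n^{4/5}}{\tau\epsilon^{7/5}}+\frac{n}{\sqrt\tau\,\epsilon}\right)$$
single-example evaluations of the network and its Jacobian. The temperature enters at most linearly, although the smoothness constant of the loss is quadratic in $1/\tau$. For $\epsilon\le\tau\le c/\log n$, we prove that all three terms are necessary, up to logarithms, for every randomized algorithm whose output does not substantially increase the loss.

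## 1 Introduction

Classifiers trained on biased data often rely on sensitive attributes such as race or gender. To counter this, Qi et al. (2022) proposed the RAAN loss, which emphasizes examples that resemble members of another protected group with the same label. A temperature $\tau$ controls the emphasis, and small temperatures are intended for biased representations.

Their main theorem bounds the mean squared gradient norm of their algorithm SCRAAN by $O((n/T)^{2/5})$ after $T$ iterations. The analysis treats each softmax as a ratio of expectations whose denominator may be as small as $e^{-1/\tau}$. Later compositional methods improve the rate, but their constants still contain powers of $e^{1/\tau}$. Full gradient descent avoids the exponential and pays the smoothness constant $\tau^{-2}$ on every example.

We ask two questions: *How much does a low temperature really cost? For how long can one pass over the data guide training?* The answers are linked. A linearization of the network on all examples can be corrected by sampling, at the cost of one more pass, within distance $\tau K$, where
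$$K\asymp\min\{\epsilon\sqrt n,\ (n\epsilon^2)^{1/5},\ \tau^{-1/2}\}.$$
The resulting complexity $n/(\epsilon\tau K)$ is essentially optimal. Our contributions are as follows.

- We propose **L**azily **L**inearized SCRAAN (LL-SCRAAN) and prove the bound in the abstract, without logarithmic factors, for both update styles (Theorem 1).
- We prove a lower bound for each of the three terms (Theorem 2). For $n\le\epsilon^{-2}$, the bounds match up to an absolute constant.
- We identify the source of the middle term: the softmax moves to new examples much faster than the network can bend.

| Method | Evaluations |
|---|---|
| SCRAAN (Qi et al., 2022) | $e^{O(1/\tau)}\,n\epsilon^{-5}$ |
| SOX (Wang and Yang, 2022) | $e^{O(1/\tau)}\,n\epsilon^{-4}$ |
| MSVR (Jiang et al., 2022, 2026) | $e^{O(1/\tau)}\min\{n\epsilon^{-3},n^{3/2}\epsilon^{-2}\}$ |
| E-BSpiderBoost (He and Kasiviswanathan, 2023) | $e^{O(1/\tau)}\,\epsilon^{-7/2}$ |
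| Gradient descent | $n\tau^{-2}\epsilon^{-2}$ |
| **LL-SCRAAN** | $\sqrt n\,\tau^{-1}\epsilon^{-2}+n^{4/5}\tau^{-1}\epsilon^{-7/5}+n\tau^{-1/2}\epsilon^{-1}$ |

## 2 Related Work

**Coupled Compositional Optimization.** Besides the bounds in the table, multilevel Monte Carlo gives $\tilde O(\epsilon^{-4})$ (Hu et al., 2021). He and Kasiviswanathan (2023) also obtain $O(\max\{\sqrt n\epsilon^{-5/2},\epsilon^{-4}/\sqrt n\})$ for $\epsilon^{-2/3}<n\le\epsilon^{-2}$. On RAAN, both have constants exponential in $1/\tau$. Jiang et al. (2026) improve the dependence on $n$ when the outer gradient is linear, which excludes ratios.

**Softmax Sampling.** The closest algorithmic work is Carmon et al. (2021), who minimize a convex log-sum-exp by sampling from the softmax at the centre of a small ball. We borrow this idea, but obtain the softmax from a linearized network, so moving the ball requires no new pass. We estimate denominators by a randomly truncated series, a classical device (Moka et al., 2019; Chopin et al., 2024).

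**Linearization and Variance Reduction.** Linearizing the inner map while keeping the outer function is the Gauss–Newton, or prox-linear, principle (Drusvyatskiy and Paquette, 2019). Zhang and Xiao (2022) combine it with variance reduction for convex outer functions. Our outer function is nonconvex. We track the linearization error with the SARAH/SPIDER recursion (Nguyen et al., 2017; Fang et al., 2018).

**Lower Bounds.** We build on chains of hidden directions (Carmon et al., 2020; Arjevani et al., 2023). Spreading a direction over all examples is the idea of Peng et al. (2026), who prove the $\sqrt n\epsilon^{-2}$ lower bound for individually smooth finite sums. Theorem 2(a) adapts it to softmax weights. Assigning each link to one hidden example, as in Theorem 2(c), follows Carmon et al. (2021). To our knowledge, the two-scale construction for Theorem 2(b) is new.

## 3 The RAAN Loss and Its Linearization

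### 3.1 Notations

Example $j\in[n]$ has a class in $\mathcal Y$, an attribute in $\mathcal A$, an embedding $z_j(w)\in\mathbb R^{d_z}$ and a loss $\ell_j(w)$, where $w\in\mathbb R^d$. We assume that $|\mathcal A|\ge2$ and that every class–attribute group is nonempty. Let $n_i$ be the size of the group of $i$. Let $\mathcal P_i$ contain the examples with the same class as $i$ and a different attribute.

An *oracle call* at $(j,w)$ returns $z_j(w)$, $\ell_j(w)$ and their first derivatives. The letters $c,C$ denote positive absolute constants.

### 3.2 RAAN Objective

With scores $s_{ij}(w)=z_i(w)^\top z_j(w)/\tau$ and probabilities $\varpi_i=1/(|\mathcal A||\mathcal Y|n_i)$, the objective is
$$R(w)=\sum_{i=1}^n\varpi_i\,\frac{\sum_{j\in\mathcal P_i}e^{s_{ij}(w)}\ell_j(w)}{\sum_{j\in\mathcal P_i}e^{s_{ij}(w)}}.\tag{1}$$
This covers both a frozen encoder and a trainable one (RL-RAAN).

**Assumption 1.** For all $j$, $\|z_j\|=1$ and $0\le\ell_j\le1$. The maps $z_j,\ell_j$ are 1-Lipschitz with 1-Lipschitz derivatives in operator norm. Also, $R(w_0)-\inf R\le\Delta$, where $0<\Delta\le1$.

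Qi et al. (2022) assume bounded, Lipschitz and smooth losses. Their smoothness lemmas also use normalized embeddings with bounded derivatives. Rescaling $w$ and the losses reduces general constants to one. These constants do not depend on $\tau$.

### 3.3 Linearized RAAN

One pass at a point $\bar w$ determines the first-order Taylor polynomials $\bar s_{ij}$ and $\bar\ell_j$ of all scores and losses. Substituting them into (1) gives a model $\bar R$ that can be evaluated without oracle calls. We estimate only the residual $\mathcal E=R-\bar R$.

Fix a centre $a\in\mathbb R^d$. A sample $\zeta$ consists of:

- an index $i\sim\varpi$;
- an independent integer $N\ge0$ with $\Pr(N=k)=2^{-k-1}$;
- conditionally independent indices $j_0,\dots,j_N\in\mathcal P_i$, drawn with probabilities proportional to $e^{\bar s_{ij}(a)}$.

Define
$$\Psi_N(\ell,t_0,\dots,t_N)=2^{N+1}\ell e^{t_0}\prod_{l=1}^N(1-e^{t_l}),\qquad U(w)=\Big(\ell_{j_0}(w),\big(s_{ij_l}(w)-\bar s_{ij_l}(a)\big)_{l=0}^N\Big).$$
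Let $\bar U$ be the same vector with $\bar\ell,\bar s$ in place of $\ell,s$, and put
$$\widehat{\mathcal E}(w;\zeta)=\Psi_N(U(w))-\Psi_N(\bar U(w)).$$
Its gradient costs at most $N+2$ oracle calls, hence at most three in expectation.

## 4 Lazily Linearized Stochastic Optimization for RAAN (LL-SCRAAN)

The algorithm refreshes the linearization, the sampling centre and the residual gradient on three nested schedules. Fix a momentum parameter $\eta_1\in[0,1)$ and a preconditioner bound $\nu\ge1$. Let $\delta=\epsilon/C_0$, where $C_0\ge1$ is sufficiently large in terms of $\eta_1,\nu$. Set
$$K=\min\{\delta\sqrt n,(n\delta^2)^{1/5},\tau^{-1/2}\},\qquad K_+=\max\{1,K\},\qquad \alpha=\delta\tau^2/16,$$
$$q_1=\Big\lfloor\frac1{\tau K_+^2}\Big\rfloor,\qquad q_2=\Big\lfloor\frac{KK_+}{\delta}\Big\rfloor,\qquad q_3=\lfloor K_+\rfloor,\qquad T=\Big\lceil\frac{8\nu\Delta}{\alpha\epsilon}\Big\rceil.$$

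**Algorithm 1 (LL-SCRAAN).** For $t=0,\dots,T-1$:

1. If $q_1q_2q_3$ divides $t$, set $\bar w=w_t$, query all examples and form $\bar R$.
2. If $q_1q_2$ divides $t$, set $a=w_t$. Let $v$ be the average of $\nabla\widehat{\mathcal E}(w_t;\zeta)$ over $q_2^2$ fresh samples.
3. If $q_1$ divides $t$ but $q_1q_2$ does not, add to $v$ the average of $\nabla\widehat{\mathcal E}(w_t;\zeta)-\nabla\widehat{\mathcal E}(w_{t-q_1};\zeta)$ over $q_2$ fresh samples.
4. Set $G_t=\nabla\bar R(w_t)+v$ and $h_t=\eta_1h_{t-1}+(1-\eta_1)G_t$, with $h_0=G_0$.
5. Set $w_{t+1}=w_t-\alpha D_th_t/\|D_th_t\|$, with no move if $h_t=0$.

Let $\bar h=\frac1T\sum_t\|h_t\|$. Return $\hat w=w_t$ for an index chosen uniformly among those with $\|h_t\|\le2\bar h$.

The *SGD-style* option has $D_t=I$ and $\eta_1=0$. The *Adam-style* option uses the diagonal Adam or AMSGrad preconditioner, clipped to a fixed interval $[d_0,\nu d_0]$ as in Luo et al. (2019).

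**Theorem 1.** *Suppose Assumption 1 holds and $\tau,\epsilon\in(0,1]$. With either option,*
$$\mathbb E\|\nabla R(\hat w)\|^2\le\epsilon^2,\qquad \mathbb E\,(R(\hat w)-R(w_0))_+\le\Delta/1000.$$
*The expected number of oracle calls is*
$$O\left(n+\Delta\left[\frac{\sqrt n}{\tau\epsilon^{2}}+\frac{n^{4/5}}{\tau\epsilon^{7/5}}+\frac{n}{\sqrt\tau\,\epsilon}\right]\right),$$
*where the constant depends only on $\eta_1$ and $\nu$.*

**Remark.** At distance $\tau K$ from $\bar w$, the score gradients have error $O(K)$ and the scores have error $O(\tau K^2)$. The first error gives the first term. The second error multiplies gradients of size $1/\tau$, producing noise of size $K^2$. Averaging this noise takes $K^4/\epsilon^2$ samples, which must be redrawn $K$ times as the softmax moves. Equating $K^5/\epsilon^2$ with $n$ gives the middle term. The requirement $\tau K^2\le1$ gives the last.

**Remark.** The theorem counts network evaluations. A Jacobian costs $d_z+1$ backward passes, while the earlier methods need only a constant number per sample. Our algorithm stores $n$ Jacobians and computes $O(1+\Delta/(\tau\epsilon)^2)$ gradients of $\bar R$, so we claim no saving in arithmetic over gradient descent. For fixed $\tau$ and $n\gg\epsilon^{-5/2}$, the bound $e^{O(1/\tau)}\epsilon^{-7/2}$ is smaller than ours.

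## 5 Lower Bounds

An output *solves* an instance if
$$\|\nabla R(\hat w)\|\le\epsilon\quad\text{and}\quad R(\hat w)\le R(w_0)+1/64.$$
The second condition prevents an algorithm from climbing to a plateau of the bounded loss. Our lower bounds use it.

Let $Q(n,\tau,\epsilon)$ be the least number of calls with which some randomized algorithm solves every instance with probability at least $2/3$. Here instances have $n$ examples, satisfy Assumption 1 with $\Delta=1$, and may have any dimension.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following hold for $n\ge5$ and $\tau\le c_0$.*

*(a) If $n\le\epsilon^{-2}$, then*
$$Q\ge\frac{c\sqrt n}{\tau\epsilon^2}.$$

*(b) If $\epsilon\le\tau$ and $\epsilon^{-2}\le n\le\tau^{-5/2}\epsilon^{-2}$, then*
$$Q\ge\frac{c\,n^{4/5}}{\tau\epsilon^{7/5}\log(e+n\epsilon^2)}.$$

*(c) If $\epsilon\le\tau\le c_0/\log n$, then*
$$Q\ge\frac{c\,n}{\sqrt\tau\,\epsilon\log^{3/2}n}.$$

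**Remark.** The three terms of Theorem 1 dominate, respectively, for $n\epsilon^2\le1$, for $1\le n\epsilon^2\le\tau^{-5/2}$, and for $n\epsilon^2\ge\tau^{-5/2}$. Applying Theorem 1 at accuracy $\epsilon/3$ and using Markov's inequality three times therefore gives
$$Q(n,\tau,\epsilon)=\tilde\Theta\left(\frac{\sqrt n}{\tau\epsilon^{2}}+\frac{n^{4/5}}{\tau\epsilon^{7/5}}+\frac{n}{\sqrt\tau\,\epsilon}\right)\qquad\text{for }\epsilon\le\tau\le c_0/\log n.$$
The hard instances have constant losses and two-dimensional embeddings. Part (b) uses many classes. Appendix A.3.5 merges them into one class, at the price of a larger embedding dimension.

## 6 Conclusion

We determined, up to logarithms, the oracle complexity of RAAN at low temperature and high accuracy. It is at most linear in $1/\tau$ and has three regimes in the size of the data set. We leave open the logarithmic gaps, the range $\epsilon>\tau$ for large $n$, and the complexity when only vector–Jacobian products are available.

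## Appendix

### A.1 Theoretical Analysis

The first lemma shows that the residual is much smoother than $R$.

**Lemma 1.** *Let $K\le\tau^{-1/2}$ and*
$$\mathcal B=\{w:\|w-\bar w\|\le\tau K/16,\ \|w-a\|\le\tau/16\}.$$
*On $\mathcal B$, we have $\mathbb E\nabla\widehat{\mathcal E}=\nabla\mathcal E$. For every $\zeta$, the gradient $\nabla\widehat{\mathcal E}(\cdot;\zeta)$ is bounded by $CKK_+$ and is $CK_+^2/\tau$-Lipschitz on $\mathcal B$. Moreover, $R$ is $L$-smooth on $\mathbb R^d$ with $L=C/\tau^2$.*

**Proof.** Each $\nabla s_{ij}$ is bounded by $2/\tau$ and is $4/\tau$-Lipschitz. Put $V=U-\bar U$, and measure Jacobians as operators from $\ell_2$ to $\ell_\infty$. On the convex set $\mathcal B$,
$$\|U'\|,\|\bar U'\|\le2/\tau,\qquad \|V\|_\infty\le\tau K^2/128,\qquad\|V'\|\le K.$$
The Jacobian $\bar U'$ is constant and $V'$ is $4/\tau$-Lipschitz. Both $U$ and $\bar U$ lie in the box $|\ell|\le2$, $|t_l|\le1/7$, because $1/8+1/128<1/7$.

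On this box $|1-e^{t_l}|\le1/6$. Every partial derivative of $\Psi_N$ of order at most three is therefore bounded by $C3^{-N}$. There are $O((N+2)^3)$ of them. Hence the first three derivatives of $\Psi_N$, as multilinear forms on $\ell_\infty$, are bounded by $C$, uniformly in $N$.

Given $i$, let $X=e^{s_{ij_0}(w)-\bar s_{ij_0}(a)}$. By independence,
$$\mathbb E[\Psi_N(U)\mid i]=\mathbb E[\ell_{j_0}X\mid i]\sum_{k\ge0}(1-\mathbb E[X\mid i])^k=\frac{\mathbb E[\ell_{j_0}X\mid i]}{\mathbb E[X\mid i]}.$$
This is the $i$th ratio in (1). Thus $\mathbb E\Psi_N(U)=R$, and likewise $\mathbb E\Psi_N(\bar U)=\bar R$. The uniform bounds allow differentiation under the expectation.

Now write
$$\nabla\widehat{\mathcal E}=V'^\top\nabla\Psi_N(U)+\bar U'^\top[\nabla\Psi_N(U)-\nabla\Psi_N(\bar U)].$$
The two terms are bounded by $CK$ and $CK^2$. The first is $C(1+K)/\tau$-Lipschitz. The bracket has derivative
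$$\nabla^2\Psi_N(U)V'+[\nabla^2\Psi_N(U)-\nabla^2\Psi_N(\bar U)]\bar U',$$
whose norm from $\ell_2$ to $\ell_1$ is at most $C(K+K^2)$. The second term is therefore $C(K+K^2)/\tau$-Lipschitz.

Finally, take $a=\bar w$ and $K=1$. The map $U'^\top\nabla\Psi_N(U)$ is $C/\tau^2$-Lipschitz on a ball around the arbitrary point $\bar w$. Its mean is $\nabla R$, which proves the last claim. ∎

### A.2 Proof of Theorem 1 (SGD-Style and Adam-Style Updates)

We use the following lemma, proved in A.2.1. Since $\delta\le K\le\tau^{-1/2}$, the integers $q_1,q_2,q_3$ are positive. They satisfy
$$q_1\alpha\le\frac{\delta\tau}{16K_+^2},\qquad q_1q_2\alpha\le\frac\tau{16},\qquad \frac{\tau K}{128}\le q_1q_2q_3\alpha\le\frac{\tau K}{16}.\tag{2}$$

**Lemma 2.** *The errors $e_t=h_t-\nabla R(w_t)$ satisfy $(\mathbb E\|e_t\|^2)^{1/2}\le C\delta/(1-\eta_1)$.*

The condition number of $D_t$ is at most $\nu$, so $h_t^\top D_th_t\ge\|h_t\|\|D_th_t\|/\nu$. By smoothness,
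$$R(w_{t+1})\le R(w_t)-\alpha\|h_t\|/\nu+\alpha Y_t,\qquad Y_t=\|e_t\|+L\alpha/2.\tag{3}$$
Lemma 2 and $L\alpha\le C\delta$ give $\mathbb EY_t^2\le\sigma^2$, where $\sigma=C\delta/(1-\eta_1)$. Choose $C_0$ so that $\sigma\le\epsilon/(8000\nu)$.

Summing (3) gives $\bar h\le\epsilon/8+\frac\nu T\sum_tY_t$. At least $T/2$ indices are eligible for output, so
$$\mathbb E\|\nabla R(\hat w)\|^2\le8\,\mathbb E\bar h^2+\frac4T\sum_t\mathbb E\|e_t\|^2\le\frac{\epsilon^2}4+20\nu^2\sigma^2\le\epsilon^2.$$
Inequality (3) also gives
$$\mathbb E(R(\hat w)-R(w_0))_+\le\alpha(T-1)\sigma\le\Delta/1000.$$

One period of $q_1q_2q_3$ iterations uses at most $n+9q_3q_2^2$ calls in expectation. By the choice of $K$,
$$q_3q_2^2\le\max\{K^2,K^5\}/\delta^2\le n.$$
By (2), there are $O(1+\nu\Delta/(\epsilon\tau K))$ periods. Substituting $K$ proves the theorem. ∎

#### A.2.1 Proof of Lemma 2

Condition on the history at an execution of Step 2. By (2), the iterates stay in $\mathcal B$ until its next execution. By Lemma 1, the initial error of $v$ has mean zero and second moment at most $C(KK_+)^2/q_2^2\le C\delta^2$.

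Each execution of Step 3 adds to the error a martingale difference with second moment at most
$$\frac C{q_2}\Big(\frac{K_+^2q_1\alpha}\tau\Big)^2\le\frac{C\delta^2}{q_2}.$$
There are fewer than $q_2$ such executions. Between updates, $\nabla\mathcal E$ changes by at most $CK_+^2q_1\alpha/\tau\le C\delta$. Thus $\mathbb E\|G_t-\nabla R(w_t)\|^2\le C\delta^2$ for all $t$. Finally,
$$\|e_t\|\le\eta_1(\|e_{t-1}\|+L\alpha)+(1-\eta_1)\|G_t-\nabla R(w_t)\|.$$
Minkowski's inequality and induction complete the proof. ∎

### A.3 Proof of Theorem 2

We describe the instances and state four lemmas, whose proofs follow in A.3.1–A.3.4. The starting point is $w_0=0$. The constants $c_1,c_2,1/C_1,c_3,c_0$ are chosen sufficiently small, in that order.

**From functions to RAAN instances.** Let $P$, $u_i$, $y_k$ and $f_{ik}$, for $i\in[I]$ and $k\in[J]$, be smooth functions of $w$. Call them *admissible* if, everywhere:

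- $|u_i|,|y_k|\le1/(16\tau)$, and their gradients and Hessians have norm at most $c_1/\tau$;
- $|f_{ik}|\le1/64$, $\|\nabla f_{ik}\|\le c_1/\sqrt\tau$ and $\|\nabla^2f_{ik}\|\le c_1/\tau$;
- $P\ge-1/64$, $P(0)\le1/64$ and $\|\nabla^2P\|\le c_1^2/\tau$.

Put
$$\pi_k=\frac{e^{y_k}}{\sum_{k'}e^{y_{k'}}},\qquad S=\frac1I\sum_{i}\tanh(u_i)\sum_k\pi_kf_{ik}.$$

**Lemma 3.** *For admissible functions and $n\ge I(4J+1)$, there is an instance with $n$ examples satisfying Assumption 1 and the following properties. Each example is either constant or determined pointwise by $P,u_i,y_k,f_{ik}$ for one pair $(i,k)$. If $R(w)\le R(0)+1/60$, then $R=(1+P+S)/4$ near $w$.*

**The chain.** There are $T$ stages. Stage $t$ has $K\ge0$ short links $(t,k)$ of length $r$ and one long link $(t,\star)$ of length $\bar r$. Link $e$, of length $r_e$, has its own block $w_e\in\mathbb R^m$ of $w$. It also has an independent uniform *password* $\theta_e\in\{\pm m^{-1/2}\}^m$. Write $v_e=w_e/r_e$.

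Fix a smooth function $\varrho$ with $\varrho(s)=s$ on $[0,2]$ and $0\le\varrho'\le1$, constant and at most $3$ on $[4,\infty)$. The map $\rho(v)=\varrho(\|v\|)v/\|v\|$ has $\|\rho\|\le3$, $\|\rho'\|\le1$ and bounded second derivative. Define
$$A_e=\theta_e^\top\rho(v_e),\qquad x_e=A_e-\tfrac12\|v_e\|^2.$$
We take $\nabla A_e$ and $\nabla x_e$ with respect to $v_e$. If $\|v_e\|\le2$, then $x_e=\frac12-\frac12\|v_e-\theta_e\|^2$. Otherwise $x_e\le0$ and $\|\nabla x_e\|\ge1$. Hence
$$x_e\le3/8\ \Longrightarrow\ \|\nabla x_e\|\ge1/2.\tag{4}$$

Fix two smooth nondecreasing functions:

- $\varphi$ equals $0$ on $(-\infty,1/4]$ and $\pi/2$ on $[3/8,\infty)$;
- $\lambda$ takes values in $[0,1]$, vanishes on $(-\infty,1/8]$ and has $\lambda'\ge1$ on $[1/4,3/8]$.

Both $\varphi(x_e)$ and $\lambda(x_e)$ vanish for $\|v_e\|\ge2$ and have bounded first and second derivatives in $v_e$. With $\psi_e=\sin^2\varphi(x_e)$, set
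$$g_t=(1-\psi_{t\star})\prod_{t'<t}\psi_{t'\star},\qquad\omega_{tk}=g_t(1-\psi_{tk})\prod_{k'<k}\psi_{tk'},\qquad\omega_{t\star}=g_t\prod_{k\le K}\psi_{tk}.$$
Thus $g$ selects the first stage whose long link is unfinished, and $\omega$ selects the first unfinished link in that stage.

**Lemma 4.** *Let $(\phi_e)$ be either $(g_t)$ or $(\omega_e)$. Suppose the vector-valued maps $B_e$ and their first two derivatives in $v=(v_e)$ are bounded by $B$. Then $\sum_e\phi_eB_e$ and its first two derivatives in $v$ are bounded by $CB$.*

Each instance specifies $\Lambda\ge1$ and $\bar r$, and uses
$$\kappa=\frac{c_2}\Lambda,\qquad\gamma=\frac{128\epsilon}\kappa,\qquad T=\Big\lfloor\frac1{512\gamma\bar r}\Big\rfloor,\qquad F=\sum_er_e\Big(\frac\kappa2\|v_e\|^2-\lambda(x_e)\Big).$$

**Instances (a) and (c).** Take $K=0$, $I=1$, $J=\lfloor(n-1)/4\rfloor$, $\tanh u_1\equiv1/2$ and $P=\gamma F$. Let $m$ be a sufficiently large multiple of $J$. We index the links by $t$.

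For (a), take $\Lambda=1$, $\bar r=C_1\gamma\tau\sqrt J$ and $y=0$. Split $[m]$ into $J$ equal parts. Let $\theta_t^{(k)}$ equal $\theta_t$ on part $k$ and zero elsewhere. Set
$$f_{1k}=-2\gamma\kappa\bar rJ\sum_t\omega_t\,\theta_t^{(k)\top}\rho(v_t).$$

For (c), take $\Lambda=\log n$ and $\bar r=C_1\sqrt{\tau\Lambda}$. Draw independent uniform *owners* $k_t\in[J]$. With $W=n/(n+J-1)$, set
$$y_k=\Lambda\sum_{t:k_t=k}\omega_t,\qquad f_{1k}=-\frac{2\gamma\kappa\bar r}W\sum_{t:k_t=k}\omega_tA_t.$$

**Instance (b).** Take
$$J=K=\big\lfloor\min\{(n\epsilon^2)^{1/5},c_3\tau^{-1/2}\}\big\rfloor,\qquad I=m=\big\lfloor K^4/(128\epsilon)^2\big\rfloor,$$
and $\Lambda=5+\log K$, $r=C_1\tau$, $\bar r=Kr$. Then $I(4J+1)\le n$.

Add two blocks $r\hat u\in\mathbb R^m$ and $r\hat y\in\mathbb R^K$ to $w$. Put $u_i=\chi(\hat u_i)$ and $y_k=\chi(\hat y_k)$. Here $\chi$ is smooth and equals the identity on $[-\frac1{32\tau},\frac1{32\tau}]$, with $|\chi|\le\frac1{16\tau}$, $0\le\chi'\le1$ and $|\chi''|\le C\tau$.

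A penalty ties these blocks to the selected short link. With $H(x)=\sqrt{1+\|x\|^2}-1$ and coordinate vectors $\mathbf e_k$, define
$$u^*=\sum_{t,\,k\le K}\omega_{tk}\rho(v_{tk}),\qquad y^*=\Lambda\sum_{t,\,k\le K}\omega_{tk}\mathbf e_k,\qquad f_{ik}=-\gamma\kappa rm\sum_tg_t(\theta_{tk})_i,$$
$$P=\gamma F-\gamma\kappa\bar r\sum_t\omega_{t\star}(A_{t\star}+3)+\gamma r\big[H(\hat u-u^*)+H(\hat y-y^*)\big].\tag{5}$$
The functions $f_{ik}$ depend only on the long blocks. This keeps their curvature small.

**Lemma 5.** *All three instances are admissible and have $T\ge1$. If $x_{T\star}(w)<1/8$, then $\|\nabla(P+S)(w)\|>8\epsilon$.*

**Lemma 6.** *Suppose an algorithm makes fewer than $TJ/64$, $TKm/64$ or $TJ/32$ calls on instance (a), (b) or (c), respectively. Then its output satisfies $x_{T\star}<1/8$ with probability at least $3/4$.*

By Lemmas 3 and 5, such an output has $R>R(0)+1/60$ or $\|\nabla R\|>2\epsilon$. It therefore does not solve the instance. Averaging gives a fixed instance on which the algorithm fails with probability at least $3/4$. The three budgets have orders
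$$\frac{\sqrt n}{\tau\epsilon^2},\qquad\frac{K^4}{\tau\epsilon^3\Lambda},\qquad\frac n{\sqrt\tau\,\epsilon\log^{3/2}n}.$$
In case (b), $K\asymp(n\epsilon^2)^{1/5}$. This proves Theorem 2. ∎

#### A.3.1 Proof of Lemma 3

Fix a smooth nondecreasing map $\mathrm{cap}:\mathbb R\to[-\frac14,\frac14]$ that is the identity on $[-\frac18,\frac18]$ and constant on $[\frac14,\infty)$. Put $\tilde P=\mathrm{cap}(P)$. Since $P$ is smooth and bounded below,
$$\|\nabla P\|^2\le2(c_1^2/\tau)(P+1/64).$$
Hence $\|\nabla\tilde P\|\le Cc_1/\sqrt\tau$ and $\|\nabla^2\tilde P\|\le Cc_1/\tau$.

Use $I$ classes and two attributes. Each class has at least one *anchor*, with attribute $0$, embedding $(1,0)$ and loss $0$. Extra anchors bring the number of examples to $n$.

For each $k\in[J]$ and $a,b\in\{\pm1\}$, class $i$ also has an example with attribute $1$, loss $(1+b)/2$ and embedding
$$z=\Big(\tfrac12+\tau s,\ \sqrt{1-(\tfrac12+\tau s)^2}\Big),\qquad s=y_k+au_i+\log(1+b\tilde P+abf_{ik}).$$
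We have $|\tau s|\le1/4$, and the first two derivatives of $\tau s$ are bounded by $Cc_1$. Assumption 1 follows.

In (1), the ratios for attribute-$1$ examples are zero. For anchors, we use
$$\sum_{a,b}e^s=4e^{y_k}\cosh u_i,\qquad\sum_{a,b}b\,e^s=4e^{y_k}(\tilde P\cosh u_i+f_{ik}\sinh u_i).$$
These identities give $R=(1+\tilde P+S)/4$. Since $|S|\le1/64$, the inequality $P(w)\ge1/8$ would imply $R(w)-R(0)\ge5/256>1/60$. Thus $\tilde P=P$ near every point with $R(w)\le R(0)+1/60$. ∎

#### A.3.2 Proof of Lemma 4

Attach to each link an independent bit with mean $\psi_e$. The $\phi_e$ are probabilities of disjoint events. Hence $\phi_e=\|\Pi_e\Theta\|^2$, where the $\Pi_e$ are mutually orthogonal coordinate projections and
$$\Theta=\bigotimes_e(\cos\varphi_e,\sin\varphi_e),\qquad\varphi_e=\varphi(x_e).$$
Differentiate along a unit direction in $v$. Then $\sum_e\dot\varphi_e^2\le C$ and $\sum_e|\ddot\varphi_e|\le C$.

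Rotating different sets of factors of $\Theta$ by a right angle gives orthonormal tensors. Therefore
$$\|\dot\Theta\|^2=\sum_e\dot\varphi_e^2,\qquad\|\ddot\Theta\|\le\sum_e|\ddot\varphi_e|+3\sum_e\dot\varphi_e^2.$$
By Cauchy–Schwarz, $\sum_e|\dot\phi_e|\le2\|\dot\Theta\|$ and $\sum_e|\ddot\phi_e|\le2\|\dot\Theta\|^2+2\|\ddot\Theta\|$. Also $\sum_e\phi_e\le1$. The product rule finishes the proof. ∎

#### A.3.3 Proof of Lemma 5

**Admissibility.** We use Lemma 4 throughout. The Hessian of $F$ is block diagonal, with norm at most $C/\min_er_e$.

In (a), $\|\theta_t^{(k)}\|=J^{-1/2}$. The value, gradient and Hessian of $f_{1k}$ are therefore bounded by $C\gamma\sqrt J$ times $\bar r$, $1$ and $1/\bar r$, respectively. Here $\gamma\sqrt J=O(1)$, $\bar r=O(\tau)$ and $\gamma\sqrt J/\bar r=1/(C_1\tau)$. These estimates also bound $\nabla^2P$ as required.

In (c), the corresponding bounds for $f_{1k}$ are $C\gamma$ times $\bar r$, $1$ and $1/\bar r$. We have $\gamma=O(c_0)$, $\gamma\bar r=O(c_0^{3/2})$ and $\bar r\ge\sqrt\tau$, which also controls $\nabla^2P$. For $y_k$, the bounds are $\Lambda\le c_0/\tau$, $C\Lambda/\bar r\le C\sqrt{c_0}/\tau$ and $C/(C_1^2\tau)$.

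In (b), the bounds for $u_i,y_k$ follow from those on $\chi$. Since $\gamma\kappa\sqrt m\le K^2$ and $\bar r=Kr$,
$$|f_{ik}|\le rK^2\le C_1c_3^2,\qquad\|\nabla f_{ik}\|\le CK\le Cc_3/\sqrt\tau,\qquad\|\nabla^2f_{ik}\|\le C/r.$$
The first two derivatives of $H$ are bounded by one, so
$$\|\nabla^2P\|\le C(\gamma\Lambda^2+\epsilon K)/r,\qquad P(0)\le\gamma r\Lambda.$$
As $\epsilon\le\tau$ and $K\le\tau^{-1/2}$, the quantities $\gamma\Lambda^2$, $\epsilon K$ and $\gamma\bar r$ all tend to zero with $\tau$.

In every case $\gamma\bar r\le1/512$, so $T\ge1$. Also $P\ge-8\gamma\bar rT\ge-1/64$, and $P(0)=0$ in (a) and (c). This proves admissibility.

**The added blocks.** Suppose, for a contradiction, that $x_{T\star}<1/8$ and $\|\nabla(P+S)\|\le8\epsilon=\gamma\kappa/16$. In (b), write $S=-\gamma\kappa r\Sigma$, where
$$\Sigma=\sum_tg_t\sum_k\pi_k\,\theta_{tk}^\top\tanh(u).$$
Put $\xi=\nabla H(\hat u-u^*)$ and $\xi'=\nabla H(\hat y-y^*)$. The gradients in the two added blocks give
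$$\|\xi-\kappa\nabla_{\hat u}\Sigma\|\le\kappa/16,\qquad\|\xi'-\kappa\nabla_{\hat y}\Sigma\|\le\kappa/16.\tag{6}$$
Since $\|\nabla_{\hat u}\Sigma\|\le1$, we get $\|\xi\|\le2\kappa$. Thus $\|\hat u-u^*\|\le3\kappa$ and $\|u\|\le4$.

It follows that $\|\nabla_{\hat y}\Sigma\|\le2\|u\|\le8$. Hence $\|\xi'\|\le9\kappa$ and $\|\hat y-y^*\|\le1/2$. In particular, $u=\hat u$ and $y=\hat y$ near $w$.

**Case 1: some link has $1/4<x_e<3/8$.** We have
$$\nabla_{w_e}(\gamma F)=\gamma\kappa v_e-\gamma\lambda'(x_e)\nabla x_e,\qquad\|v_e\|\le2,\qquad\lambda'(x_e)\ge1.$$
In (a) and (c), Lemma 4 gives $\|\nabla S\|\le C\gamma\kappa\Lambda$.

In (b), the penalty and $S$ contribute at most $C\gamma\kappa\Lambda$ to this block, by the bounds on $\xi,\xi',u$. If $e$ is long, the middle term of (5) contributes at most $C\gamma\kappa$. If $e$ is short, that term contributes a nonpositive multiple of $\nabla x_e$, because $A_{t\star}+3\ge0$ and $\omega_{t\star}$ is nondecreasing in $x_e$.

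In all cases, (4) gives
$$\|\nabla_{w_e}(P+S)\|\ge\gamma(1/2-Cc_2)\ge\gamma/4,$$
a contradiction.

**Case 2: no link lies in that interval.** Every $\psi_e$ is then $0$ or $1$ and has zero gradient. Since $\psi_{T\star}=0$, exactly one link has $\omega_e=1$, and it satisfies $x_e\le1/4$. We claim that
$$\big\|\nabla_{w_e}(P+S)-\gamma(\nabla_{w_e}F-\kappa\nabla A_e)\big\|\le\tfrac3{16}\gamma\kappa.\tag{7}$$
The left side is zero in (a). It is zero in (c), where $\pi_{k_e}=W$. It is also zero for a long link in (b).

For a short link $e=(t,k)$ in (b), we have $g_t=1$, $u^*=\rho(v_e)$ and $y^*=\Lambda\mathbf e_k$. Consequently
$$\nabla_{w_e}(P+S)=\gamma\big(\nabla_{w_e}F-\rho'(v_e)^\top\xi\big).$$
Moreover $1-\pi_k\le Ke^{1-\Lambda}=e^{-4}$. All password coordinates have magnitude $m^{-1/2}$, so
$$\|\nabla_{\hat u}\Sigma-\theta_e\|\le2(1-\pi_k)+\|u\|^2/\sqrt m\le1/8.$$
Here we used $m\ge2^{16}$, which holds for small $c_0$. By (6), $\|\xi-\kappa\theta_e\|\le3\kappa/16$. Since $\nabla A_e=\rho'(v_e)^\top\theta_e$, this proves (7).

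Finally,
$$\nabla_{w_e}F-\kappa\nabla A_e=-(\kappa+\lambda'(x_e))\nabla x_e.$$
By (4) and (7), $\|\nabla_{w_e}(P+S)\|\ge5\gamma\kappa/16$, again a contradiction. ∎

#### A.3.4 Proof of Lemma 6

Fix the algorithm's random seed. We simulate the oracle while disclosing password coordinates. A link is *locked* while fewer than $m/64$ of its coordinates have been disclosed. When that number is reached, we disclose the entire password.

Let $t$ be the first stage whose long link is locked. A call to an example associated with $(i,k)$ discloses the following.

- In (a), it discloses $\theta_t^{(k)}$.
- In (b), it discloses coordinate $i$ of $\theta_{tk}$. Once all short links of stage $t$ are unlocked, we also disclose $\theta_{t\star}$.
- In (c), it discloses whether $k=k_t$ and, if so, all of $\theta_t$.

The simulated answer is computed by replacing $\psi_e$ and $\lambda(x_e)$ with zero for every link locked before the call. This removes all terms involving $g_{t'}$ with $t'>t$. In (b), it also removes $\omega_{t\star}$. The definitions of $P,u_i,y_k,f_{ik}$ now show that the answer depends only on the query and the disclosed data.

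Call a query *blind* if $x_e<1/8$ for every locked link. For a blind query, the true and simulated examples agree near the query point. We treat the output as one additional query.

Given the simulated history, the undisclosed coordinates are independent uniform signs, scaled by $m^{-1/2}$. For a locked link, the disclosed coordinates contribute at most $\|v_e\|/8$ to $\theta_e^\top v_e$. By Hoeffding's inequality, the others contribute more than $\|v_e\|/8$ with probability at most $e^{-m/128}$. Outside this event,
$$x_e\le\|v_e\|/4-\|v_e\|^2/2\le1/32.$$

A union bound over queries and links shows that all queries are blind with probability at least $9/10$. In (a) and (c), this holds by the choice of $m$. In (b), $m\ge c\epsilon^{-2}$, while the numbers of calls and links are polynomial in $1/\epsilon$. When all queries are blind, the true and simulated runs coincide.

It remains to show that the last long link stays locked. Each stage needs at least $J/64$ calls in (a) and at least $Km/64$ calls in (b), so those budgets are insufficient.

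In (c), the owner is uniform given the history at the start of its stage. The stage therefore ends within $J/16$ calls with probability at most $1/16$. Finishing in fewer than $TJ/32$ calls requires this to happen in at least half the stages. By Markov's inequality, that has probability at most $1/8$.

The total exceptional probability is at most $1/10+1/8<1/4$. ∎

#### A.3.5 Merging the Classes in Part (b)

Suppose also that $\tau\le c_0/\log n$. Put all examples in one class, with embeddings in $\mathbb R^{I+1}$. The anchor of former class $i$ receives embedding $\mathbf e_i$. Each other example of that class, with former embedding $(z^1,z^2)$, receives $z^1\mathbf e_i+z^2\mathbf e_0$. Pad to $n$ examples using attribute $1$, embedding $\mathbf e_0$ and loss $1/2$.

The $n'\le n$ new neighbours of anchor $i$ have score zero and mean loss $1/2$. Let $R_i$ be the anchor's former ratio and $Z_i\ge e^{1/(4\tau)}$ its denominator. The new ratio is
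$$\frac12+\Big(R_i-\frac12\Big)\frac{Z_i}{Z_i+n'}.$$
Both $\|\nabla R_i\|$ and $\|\nabla\log Z_i\|$ are $O(1/\tau)$. Hence $R$ and $\nabla R$ change by at most $Cn\tau^{-1}e^{-1/(4\tau)}$. For small $c_0$, this is at most $n^{-1/2}/10^4\le\epsilon/10^4$.

The margins $2\epsilon$ and $1/60$ in the proof of Theorem 2 absorb this change. Each oracle answer carries the same information as before, so part (b) holds with a single class. ∎
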